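# Minimax Rates for the Pure Spatial Autoregression Model with Symmetric Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed estimator of Ren, Li, Zhu, Gao and Wang (2024) is guaranteed to tolerate heteroscedasticity when the error variances differ by $o(N^{-1/2})$. We determine how much heteroscedasticity any estimator of the network effect can tolerate. The regression part of the model is absent or known, and the errors are independent and symmetric, with a mild condition on their standardized densities. For every network, and every bound $\kappa\in[1,\infty]$ on the ratio of the error scales, we find the minimax accuracy for a network effect in a given compact subinterval of $[0,1)$. The answer is the value of a matrix balancing problem, up to constants free of the network and of $\kappa$. A new estimator attains it without estimating any variance. On undirected networks with $\kappa=\infty$, negative effects are also covered and the rate is $\{\mathrm{tr}(W^2)\}^{-1/2}$. On directed networks of bounded degree that satisfy the connectivity condition of Ren et al. with exponent $\delta$, the worst-case rate for $\kappa=\infty$ is exactly $N^{-1/4-\delta/2}$. If $\kappa$ is polynomial in $N$, that rate is $N^{-1/2+o(1)}$.

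## 1. INTRODUCTION

Let a network on the nodes $1,\dots,N$ have adjacency matrix $A=(a_{ij})$, with $a_{ij}=1$ when $i$ follows $j$. Write $n_i=\sum_ja_{ij}$ and $W=(w_{ij})=(a_{ij}/n_i)$. In the spatial autoregression (SAR) model, the responses $y=(Y_1,\dots,Y_N)^\top$ satisfy
$$y=\rho Wy+\mu+\varepsilon,\tag{1.1}$$
where $\rho$ is the network effect and $\mu=X\beta$ is the regression part. We study the estimation of $\rho$ when each error $\varepsilon_i$ has its own unknown scale $\sigma_i$. The vector $\mu$ is taken to be known, the leading case being the pure SAR model $\mu=0$.

Ren et al. (2024) develop a distributed version of the least squares estimator of Huang et al. (2019). Their network condition (C3) requires $W$ to be irreducible and aperiodic, with $\lambda_{\max}(W+W^\top)=O(\log N)$ and with a stationary distribution $\pi$ such that
$$\sum_i\pi_i^2=O(N^{-1/2-\delta}),\qquad 0<\delta\le 1/2.\tag{1.2}$$
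Their Proposition 3 allows the variances to deviate from their average by $O(N^{-\zeta})$, with $\zeta>1-\delta$. For larger deviations they recommend the robust generalized method of moments (GMM) of Lin and Lee (2010).

Other robust methods are due to Kelejian and Prucha (2010), Liu and Yang (2015) and Kyriacou, Phillips and Rossi (2023). The theory for these methods assumes uniformly bounded error moments and bounded row and column sums of $W$. The influence of the network on attainable rates is studied by Lee (2004) and Hayes and Levin (2024). We know of no earlier result that gives the optimal rate as a function of both the network and the amount of heteroscedasticity.

Two difficulties arise once the scales are unrestricted. First, quadratic forms in the residuals can be dominated by a few nodes, so standard estimators fail even on the simplest networks (Example 1). Second, the $N$ scales cannot be estimated from $N$ observations, and a single large error can make all responses strongly dependent.

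We overcome both with an estimating function built from the ratios $(Y_i-\mu_i)/(Wy)_i$. The scales cancel from the bound on its variance, and it is nearly monotone for every realization of the data. This leads to three results, all for independent symmetric errors satisfying Condition (A2) below.

1. For nonnegative $\rho$ and every network, the minimax accuracy has order $J^{-1/2}$, capped by the length of the parameter interval. Here $J$ is the *balanced information* defined in (2.1). The lower bound holds even for Gaussian errors with known variances (Theorems 1 and 2).
2. For undirected networks and unrestricted scales, the rate is $\{\mathrm{tr}(W^2)\}^{-1/2}$ for either sign of $\rho$. With bounded degrees, root-$N$ estimation therefore needs no assumption on the scales (Theorem 3).
3. For nonnegative $\rho$ and directed networks of bounded degree satisfying (C3), we find the worst case of $J$ for every scale ratio $\kappa$. It is determined within a factor of order $1+\log\kappa$, and within a constant when $\kappa=\infty$. If $\delta<1/2$, root-$N$ estimation over this class is possible exactly when $\kappa$ is bounded (Theorem 4).

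Several ingredients have earlier sources. Estimating an autoregression from ratios of observations goes back to Hurwicz (1950); see Zieliński (1999) and, for heteroscedastic errors, Luger (2006). Those arguments use the time ordering, which a network with feedback lacks. Removing the diagonal of the multiplier matrix is the device of Lin and Lee (2010). The minimization defining $J$ is the balancing problem of Osborne (1960), with a constraint added when $\kappa<\infty$. Unrestricted scales are studied for a location parameter by Devroye et al. (2023), among others.

Section 2 presents the estimator and the general theory. Section 3 treats particular networks, and Section 4 concludes. The proofs are in the Appendix.

## 2. MINIMAX ESTIMATION FOR THE HETEROSCEDASTIC SAR MODEL

### *2.1 The Balanced Information*

For $\kappa\in[1,\infty]$, let $\mathcal S_\kappa$ be the set of $\sigma\in(0,\infty)^N$ with $\max_i\sigma_i/\min_i\sigma_i\le\kappa$. We use the following conditions.

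**(A1)** (Network) The matrix $W$ is nonnegative, with zero diagonal and unit row sums.

**(A2)** (Noise) We have $\varepsilon_i=\sigma_i\xi_i$ with $\sigma\in\mathcal S_\kappa$. The $\xi_i$ are independent. Each has a symmetric density that is at most $M$ everywhere and at least $1/M$ on $[-1,1]$, where $M\ge5$ is a constant.

**(A3)** (Parameter Space) We have $\rho\in[\rho_-,\rho_+]$, where $0\le\rho_-<\rho_+<1$.

Condition (A1) places no restriction on degrees, column sums or connectivity. In (A2) the bound $\kappa$ is known, while $\sigma$ and the densities are not. The densities may differ across nodes and need not have moments. The standard normal density is allowed.

Throughout, $\|\cdot\|_F$ is the Frobenius norm and $I(\cdot)$ is an indicator. Put $L=1/(1-\max\{|\rho_-|,|\rho_+|\})$ and
$$G(r)=W(I-rW)^{-1},\qquad g_i(r)=G_{ii}(r),\qquad f_i(r)=\sum_{j\ne i}G_{ij}(r)G_{ji}(r).$$
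With $\Gamma=G(\rho_-)$, the balanced information is
$$J=\inf_{\sigma\in\mathcal S_\kappa}\ \sum_{i\ne j}\Gamma_{ij}^2\,\frac{\sigma_j^2}{\sigma_i^2}.\tag{2.1}$$
When $\rho_-=0$ we have $\Gamma=W$. The least favorable scales in (2.1) provide weights that work for all other scales.

**Lemma 1** (Weights). *There are $b_1,\dots,b_N\ge0$, depending only on $(W,\rho_-,\kappa)$, such that $\sum_ib_i^2=J$ and*
$$\sum_i\frac{b_i}{\tau_i}\Big(\sum_{j\ne i}\Gamma_{ij}^2\tau_j^2\Big)^{1/2}\ge J\qquad\text{for all }\tau\in\mathcal S_\kappa.\tag{2.2}$$
*If $\sigma^*$ attains (2.1), one can take $b_i^2=\sum_{j\ne i}\Gamma_{ij}^2(\sigma_j^*/\sigma_i^*)^2$.*

The proof is in Appendix A.1.

### *2.2 A Clipped Ratio Estimator*

Define
$$Z_i=(Wy)_i,\qquad T_i=\frac{Y_i-\mu_i}{Z_i},\qquad U_i(r)=\frac1{T_i-r}-g_i(r).$$
By (1.1), $T_i=\rho+\varepsilon_i/Z_i$ and $Wy=G(\rho)(\mu+\varepsilon)$. Hence
$$U_i(\rho)=\frac{Z_i^\circ}{\varepsilon_i},\qquad Z_i^\circ=Z_i-g_i(\rho)\varepsilon_i=\{G(\rho)\mu\}_i+\sum_{j\ne i}G_{ij}(\rho)\varepsilon_j .\tag{2.3}$$
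The variable $Z_i^\circ$ does not involve $\varepsilon_i$, so $U_i(\rho)$ is symmetric whatever the scales. Let $\psi(u;b)=\max\{-b,\min(u,b)\}$. For $\theta\in(0,1]$ our estimating function is
$$H_\theta(r)=\sum_i\psi\{U_i(r);\theta b_i\}.\tag{2.4}$$
It jumps downward whenever $r$ passes one of the $T_i$, and it can rise only slowly between jumps. We locate $\rho$ by a bisection with overlapping intervals.

> **Algorithm 1** (Clipped ratio estimator).
>
> **Step 1.** Set $l=\rho_-$ and $\ell=\rho_+-\rho_-$.
>
> **Step 2.** If $\ell\sqrt J\le1$, stop and output $\hat\rho=l$. Otherwise set $r=l+\ell/2$ and $\theta=(\ell\sqrt J)^{-1/3}$.
>
> **Step 3.** If $H_\theta(r)>2L\theta^2J\ell$, replace $l$ by $l+\ell/4$.
>
> **Step 4.** Replace $\ell$ by $3\ell/4$ and return to Step 2.

The sum (2.4) uses the responses only through the pairs $(Y_i,Z_i)$, which the storage scheme of Ren et al. already provides. Under any partition of the nodes, the algorithm takes $O(\log(LN))$ rounds, with one number sent by each worker per round. The quantities $b_i$ and $g_i(r)$ do not involve the responses. However, they generally depend on the whole network and must be supplied to the workers.

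### *2.3 Theoretical Properties*

We begin with the lower bound. It applies to all estimators, including those that see the pooled data.

**Theorem 1** (Lower Bound). *Assume (A1) and (A3), and put $s_*=\min\{\rho_+-\rho_-,\,1/(5L\sqrt J)\}$. There is $\sigma\in\mathcal S_\kappa$ such that, with independent errors $\varepsilon_i\sim N(0,\sigma_i^2)$, every estimator $\tilde\rho$ satisfies*
$$\sup_{\rho\in[\rho_-,\rho_+]}P\big(|\tilde\rho-\rho|\ge s_*/2\big)\ge1/3.$$
*This holds even if $\tilde\rho$ is allowed to depend on $\sigma$.*

The proof is in Appendix A.2. Algorithm 1 matches this bound.

**Theorem 2** (Upper Bound). *Assume (A1)–(A3). There is an absolute constant $C$ such that, for all $x>0$,*
$$P\big(|\hat\rho-\rho|>x/\sqrt J\big)\le CM^2L^5x^{-1/3}.\tag{2.5}$$
*If $\kappa=\infty$, then (2.5) also holds, with $M=5$, for any independent errors that have symmetric unimodal densities.*

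The proof is in Appendices A.3 and A.4. Define the minimax radius $\mathcal R$ as the infimum of those $t$ for which some estimator satisfies $P(|\tilde\rho-\rho|>t)\le1/4$ throughout (A2) and (A3). The two theorems give
$$\mathcal R\asymp\min\{\rho_+-\rho_-,\ J^{-1/2}\},\tag{2.6}$$
with constants depending only on $M$ and $L$. For a fixed parameter interval, uniformly consistent estimation along a sequence of networks is thus possible if and only if $J\to\infty$. In the worst case, not knowing the $N$ scales and the $N$ densities costs only a constant factor.

**Remark 1.** Lemma 3 in the Appendix gives $EH_1(\rho)^2\le J+\sum_if_i(\rho)$. By Chebyshev's inequality, the set
$$\Big\{r:\ \alpha H_1(r)^2\le J+\sum_if_i(r)\Big\}$$
covers $\rho$ with probability at least $1-\alpha$ in every finite sample. No variance estimate is needed.

## 3. MINIMAX RATES FOR PARTICULAR NETWORKS

### *3.1 Undirected Networks*

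For symmetric $A$ the balancing problem has an explicit solution, and the sign restriction on $\rho$ can be dropped.

**Theorem 3** (Undirected Networks). *Let $A$ be symmetric and nonnegative, with zero diagonal and all $n_i>0$. Assume (A2) with $\kappa=\infty$, and let $-1<\rho_-<\rho_+<1$. Then the conclusions of Theorems 1 and 2 hold with $J$ and $b_i$ replaced, in Algorithm 1 as well, by*
$$J=\mathrm{tr}(W^2)=\sum_{i,j}\frac{a_{ij}^2}{n_in_j},\qquad b_i^2=(W^2)_{ii}.$$
*The lower bound holds with variances proportional to $1/n_i$.*

The proof is in Appendix A.5. For a binary network with degrees at most $D$, we have $\mathrm{tr}(W^2)\ge N/D$. The root-$N$ rate then holds uniformly over all scales.

Hubs change the picture. For a star with $n$ leaves and $\rho_-=0$, formula (2.1) gives $J=n/\kappa^2+\kappa^2/n$ when $\kappa\le\sqrt n$, and $J=2$ for larger $\kappa$. Uniformly consistent estimation on a star is therefore possible exactly when $\kappa=o(\sqrt n)$.

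### *3.2 Directed Networks with Bounded Degrees*

Fix an integer $D\ge2$, an exponent $\delta\in(0,1/2]$ and a constant $C_0\ge16$. Let $\mathcal N_N$ be the class of binary networks on $N$ nodes, without loops, that have the following properties:

- all in-degrees and out-degrees are at most $D$;
- $W$ is irreducible and aperiodic;
- $\sum_i\pi_i^2\le C_0N^{-1/2-\delta}$.

Since $\lambda_{\max}(W+W^\top)\le D+1$, these networks satisfy condition (C3) of Ren et al. Define
$$\Phi=N\exp\big(-\sqrt{2\log D\,\log\kappa}\big).$$
For $\kappa=\infty$, both $\Phi$ and $(1+\log\kappa)\Phi$ are read as zero.

**Theorem 4** (Worst-Case Information). *Assume (A3).*

*(a) Every network in $\mathcal N_N$ satisfies*
$$J\ge\max\Big\{\frac{N^{1/2+\delta}}{C_0D},\ \frac{\Phi}{D^2}\Big\}.$$

*(b) There are $C$ and $N_0$, depending only on $(D,\delta,L)$, such that for every $N\ge N_0$ and $\kappa\in[1,\infty]$, some network in $\mathcal N_N$ satisfies*
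$$J\le C\big\{N^{1/2+\delta}+(1+\log\kappa)\Phi\big\}.$$

The proof is in Appendix A.6. For a fixed parameter interval, (2.6) turns Theorem 4 into three statements about the worst-case minimax radius over $\mathcal N_N$.

First, if $\kappa=\infty$, the radius has exact order $N^{-1/4-\delta/2}$. The exponent in (1.2), introduced as a regularity condition, thus determines the optimal rate.

Second, if $\kappa\le N^c$ for a constant $c$, the radius is $N^{-1/2+o(1)}$. A polynomial loss requires $\log\kappa$ to be at least of order $\log^2N$, and this order suffices when $\delta<1/2$.

Third, if $\delta<1/2$, the radius is $O(N^{-1/2})$ if and only if $\kappa$ is bounded. If $\delta=1/2$, it is $O(N^{-1/2})$ for every $\kappa$.

### *3.3 Two Examples*

**Example 1** (Failure of quadratic estimators). Let the network consist of $N/2$ mutual pairs, and let $\mu=0$. Put $S_\pm=\sum_k(Y_{2k-1}\pm Y_{2k})^2$, and define $E_\pm$ in the same way from the errors. The least squares estimator, the Gaussian quasi-likelihood estimator and the robust GMM estimator based on $\varepsilon^\top W\varepsilon$ all solve $(1-r)^2S_+=(1+r)^2S_-$. The root in $(-1,1)$ satisfies
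$$\frac{1-r}{1+r}=\frac{1-\rho}{1+\rho}\Big(\frac{E_-}{E_+}\Big)^{1/2}.$$
Take Gaussian errors with $\sigma_1=\sigma_2=\sqrt N$ and all other scales equal to one. Then $E_+/N$ and $E_-/N$ converge jointly in distribution to independent copies of $1+2\chi_1^2$. All three estimators are inconsistent. Since $\mathrm{tr}(W^2)=N$, Algorithm 1 is root-$N$ consistent.

**Example 2** (Unknown regression coefficients). Theorem 2 cannot be extended to an arbitrary design with unknown $\beta$. Let a hub follow the nodes $i'_1,\dots,i'_n$, let each $i'_k$ follow a node $i_k$, and let each $i_k$ follow the hub. The inequality of arithmetic and geometric means, applied on each of the $n$ triangles, gives $J\ge3n^{1/3}$ even for $\kappa=\infty$.

Let $X$ consist of the indicators of the three layers. Take Gaussian errors with scale $\sigma'$ on the nodes $i'_k$ and scale one elsewhere. The within-layer contrasts and the three layer means are independent. As $\sigma'\to\infty$, the laws of the contrasts under $\rho_-$ and $\rho_+$ merge in total variation. The layer means form a Gaussian vector whose expectation ranges freely with $\beta$. Give this expectation a $N(0,t^2I)$ prior and let $t\to\infty$; then the two laws of the layer means also merge. Hence no uniformly consistent estimator of $\rho$ exists, although $J\to\infty$.

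## 4. CONCLUSION

With symmetric errors and a known or absent regression part, the cost of heteroscedasticity in the SAR model is given by a matrix balancing problem. On undirected networks of bounded degree, the cost is a constant factor. On directed networks of bounded degree and with nonnegative $\rho$, its worst case is set by the scale ratio and by the concentration of the stationary distribution.

Several questions remain open. The lower bounds carry over to unknown $\beta$, but the matching rate must then depend on $X$, as Example 2 shows. The lower bounds also leave the overall noise level unrestricted, so they do not rule out faster rates from strong instruments. Negative effects on directed networks are not covered. Finally, the constants and the tail exponent in (2.5) are not optimized, and we make no claim about performance at moderate sample sizes.

## APPENDIX

### *A.1 Proof of Lemma 1*

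Suppose $\sigma^*$ attains (2.1). A minimizer exists when $\kappa<\infty$, because one may restrict $\sigma$ to $[1,\kappa]^N$. For $i\ne j$ put
$$F_{ij}=\Gamma_{ij}^2(\sigma_j^*/\sigma_i^*)^2,\qquad R_{ij}=\frac{\tau_j/\tau_i}{\sigma_j^*/\sigma_i^*}.$$
The path with coordinates $(\sigma_i^*)^{1-t}\tau_i^t$, $0\le t\le1$, stays in $\mathcal S_\kappa$. Differentiating the objective at $t=0$ gives $\sum F_{ij}\log R_{ij}\ge0$. Since $R\ge1+\log R$,
$$J\le\sum_{i\ne j}F_{ij}R_{ij}=\sum_{i\ne j}F_{ij}^{1/2}\,\Gamma_{ij}\,\tau_j/\tau_i .$$
The Cauchy–Schwarz inequality in $j$ gives (2.2) with $b_i^2=\sum_{j\ne i}F_{ij}$.

As $\kappa\uparrow\infty$, the value of (2.1) decreases to its value at $\kappa=\infty$, and the weight vectors stay bounded. Each fixed $\tau$ lies in $\mathcal S_\kappa$ for all large $\kappa$. Any limit point of the weight vectors therefore works for $\kappa=\infty$. ∎

### *A.2 Proof of Theorem 1*

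Let $r\in[0,\rho_+]$. Then $G(r)=\sum_{k\ge0}r^kW^{k+1}$ dominates $W$ entrywise, increases with $r$, and has row sums at most $L$. From $G=W+rWG$ and $w_{ii}=0$ we get $g_i=r\sum_{j\ne i}w_{ij}G_{ji}\le f_i$. Hence
$$0\le g_i(r)\le L,\qquad g_i(r)^2\le Lf_i(r).\tag{A.1}$$

Let $\Lambda=\mathrm{diag}(\sigma)$ and $B=\Lambda^{-1}\Gamma\Lambda$. We have
$$\sum_if_i(\rho_-)=\sum_{i\ne j}B_{ij}B_{ji}\le\sum_{i\ne j}B_{ij}^2 .$$
Together with (A.1), this gives $\|B\|_F^2\le2L\sum_{i\ne j}B_{ij}^2$. Since $2LJs_*^2\le2/25<1/9$, we can choose $\sigma\in\mathcal S_\kappa$ with $t:=s_*\|B\|_F\le1/3$. Multiplying $\sigma$ by a large constant leaves $B$ unchanged and ensures $s_*^2\|\Lambda^{-1}\Gamma\mu\|^2\le1/15$.

Put $r=\rho_-+s_*$, and transform the data bijectively to $\Lambda^{-1}\{(I-rW)y-\mu\}$. Under $\rho=r$ this vector equals $\xi\sim N(0,I)$. Under $\rho=\rho_-$ it equals $(I-s_*B)\xi-s_*\Lambda^{-1}\Gamma\mu$. The Kullback–Leibler divergence of the second law from the first is
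$$\frac{t^2}2-s_*\mathrm{tr}B-\log\det(I-s_*B)+\frac{s_*^2}2\|\Lambda^{-1}\Gamma\mu\|^2\le\frac{t^2}2+\sum_{k\ge2}\frac{t^k}k+\frac1{30}\le\frac15 .$$
Here we used $|\mathrm{tr}B^k|\le\|B\|_F^k$ for $k\ge2$. By Pinsker's inequality, the total variation distance is below $1/3$.

The events $\{|\tilde\rho-\rho_-|<s_*/2\}$ and $\{|\tilde\rho-r|<s_*/2\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$. ∎

### *A.3 Three Deterministic Properties*

Fix the true $(\rho,\sigma)$. When the argument is omitted, $G$, $g_i$ and $f_i$ are evaluated at $\rho$. Define
$$v_i^2=\sum_{j\ne i}G_{ij}^2\sigma_j^2,\qquad q_i(s)=\min\{1,\ sv_i/\sigma_i\}.$$
We have $v_i>0$ because $G\ge W$. Call $s$ *admissible* if $0<s\le\min\{\rho-\rho_-,\,1/(2L^2)\}$. The analysis of the algorithm uses $v_i>0$, the identity $\sum_ib_i^2=J$, and the following properties.

- **(P1)** $|g_i(r)|\le L$ and $g_i(r)^2\le Lf_i(r)$ for all $r\in[\rho_-,\rho_+]$.
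- **(P2)** $G_{ij}G_{ji}\ge0$ for all $i,j$, and $\sum_if_i\le L^2J$.
- **(P3)** $\sum_ib_iq_i(s)\ge sJ/(32L^2)$ for every admissible $s$.

We verify these under (A1)–(A3). Property (P1) is (A.1).

*Proof of (P2).* The entries of $G$ are nonnegative. Let $\lambda_k$ be the eigenvalues of $W$, so that $|\lambda_k|\le1$. Apply Schur's inequality to $\Lambda^{-1}W\Lambda$, where $\Lambda=\mathrm{diag}(\tau)$ and $\tau\in\mathcal S_\kappa$. Since $0\le W\le\Gamma$ and $w_{ii}=0$, taking the infimum over $\tau$ gives $\sum_k|\lambda_k|^2\le J$. In particular, $J\ge1$. It follows that
$$\sum_if_i\le\mathrm{tr}(G^2)\le\sum_k\Big|\frac{\lambda_k}{1-\rho\lambda_k}\Big|^2\le L^2J .$$

*Proof of (P3).* We apply (2.2) to the enlarged scales $\tau_i=\max(\sigma_i,sv_i)$. Because $v_i\le L\max_j\sigma_j$ and $sL\le1$, each $\tau_i$ lies between $\min_j\sigma_j$ and $\max_j\sigma_j$. Thus $\tau\in\mathcal S_\kappa$.

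The resolvent identity reads $G=\Gamma+(\rho-\rho_-)\Gamma G$. All terms are nonnegative and $s\le\rho-\rho_-$, so
$$G_{ik}^2\ge\Gamma_{ik}^2+s^2\sum_{j\ne i}\Gamma_{ij}^2G_{jk}^2 .$$
Multiply by $\sigma_k^2$ and sum over $k\ne i$. Using $\tau_j^2\le\sigma_j^2+s^2v_j^2$ and $v_j^2\le\sum_{k\ne i}G_{jk}^2\sigma_k^2+G_{ji}^2\sigma_i^2$, we obtain
$$\sum_{j\ne i}\Gamma_{ij}^2\tau_j^2\le v_i^2+s^2\sigma_i^2\sum_{j\ne i}\Gamma_{ij}^2G_{ji}^2\le v_i^2+s^2\sigma_i^2f_i^2 .$$
Inequality (2.2) now gives
$$J\le\sum_ib_iv_i/\tau_i+s\sum_ib_if_i .$$
Since $f_i\le(G^2)_{ii}\le L^2$, the Cauchy–Schwarz inequality and (P2) give $\sum_ib_if_i\le L^2J$. The last term in the display is therefore at most $J/2$. Finally $sv_i/\tau_i=q_i(s)$, so $\sum_ib_iq_i(s)\ge sJ/2$. ∎

### *A.4 Proof of Theorem 2*

The vector $y$ has a density. Almost surely, therefore, all $Z_i$ are nonzero, and no $T_i$ equals $\rho$ or any of the finitely many points that Algorithm 1 can query. We prove three lemmas and then combine them.

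**Lemma 2** (Near Monotonicity). *If $r<r'$ lie in $[\rho_-,\rho_+]$ and differ from all $T_i$, then*
$$H_\theta(r')-H_\theta(r)\le2L\theta^2J(r'-r)-2\theta\sum_ib_iI(r<T_i<r').$$

*Proof.* Since $G'(r)=G(r)^2$, we have $g_i'(r)=g_i(r)^2+f_i(r)$. For $r\ne T_i$, with all functions evaluated at $r$,
$$U_i'=(U_i+g_i)^2-g_i^2-f_i=U_i^2+2U_ig_i-f_i .$$
By (P1), $2|U_ig_i|\le LU_i^2+f_i$, so $U_i'\le2LU_i^2$.

Away from $T_i$, the function $\psi\{U_i(\cdot);\theta b_i\}$ is locally Lipschitz, with derivative at most $2L\theta^2b_i^2$ almost everywhere. At $T_i$, the function $U_i$ passes from $+\infty$ to $-\infty$, so the clipped function drops by $2\theta b_i$. Summing over $i$ proves the lemma. ∎

**Lemma 3** (Scale-Free Variance). *We have $EH_\theta(\rho)^2\le\theta^2J+\sum_if_i\le2L^2J$.*

*Proof.* Condition on $|\varepsilon_1|,\dots,|\varepsilon_N|$. The signs $e_i$ of the errors are then independent and uniform on $\{-1,1\}$. By (2.3),
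$$H_\theta(\rho)=\sum_ie_ih_i,\qquad h_i=\psi(Z_i^\circ/|\varepsilon_i|;\theta b_i),$$
and $h_i$ does not depend on $e_i$. The diagonal terms of the square contribute at most $\theta^2J$.

For $i\ne j$, write $h_i=\alpha_{ij}+e_jd_{ij}$, where $\alpha_{ij}$ and $d_{ij}$ depend on neither $e_i$ nor $e_j$. Averaging $e_ih_ie_jh_j$ over $(e_i,e_j)$ leaves $d_{ij}d_{ji}$. Because $\psi(\cdot;b)$ is 1-Lipschitz,
$$|d_{ij}d_{ji}|\le\frac{|G_{ij}\varepsilon_j|}{|\varepsilon_i|}\cdot\frac{|G_{ji}\varepsilon_i|}{|\varepsilon_j|}=G_{ij}G_{ji}.$$
Summing and using (P2) completes the proof. ∎

The next lemma uses Theorem 1.2 of Rudelson and Vershynin (2015), which rests on results of Rogozin and Ball. It states that if $\xi_j$ are independent with densities at most $M$, and $\sum_jc_j^2=1$, then $\sum_jc_j\xi_j$ has a density at most $\sqrt2M$.

**Lemma 4** (Many Jumps). *Let $S(s)=\sum_ib_iI(\rho-s<T_i<\rho)$. For admissible $s$ and any $\eta>0$,*
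$$P\Big\{S(s)<\frac{\eta sJ}{128ML^2}\Big\}\le48M\eta+\frac{2048M^2L^4}{\eta^2s^2J}.$$

*Proof.* We may assume $\eta\le1$, since the bound is otherwise trivial. Let
$$\mathcal A=\{i:|\xi_i|<\eta q_i(s)\},\qquad m=E\sum_{i\in\mathcal A}b_i .$$
The lower bound on the densities and (P3) give
$$m\ge\frac{2\eta}M\sum_ib_iq_i(s)\ge\frac{\eta sJ}{16ML^2}.\tag{A.2}$$

*Step 1: signs.* Put $\zeta_i=Z_i^\circ-\sum_{j\in\mathcal A\setminus\{i\}}G_{ij}\varepsilon_j$. With $\mathrm{sgn}(0)=1$, define
$$V=\sum_{i\in\mathcal A}b_iI(e_i\ne\mathrm{sgn}\,\zeta_i)=\frac12\sum_{i\in\mathcal A}b_i-\frac12\sum_{i\in\mathcal A}b_ie_i\,\mathrm{sgn}\,\zeta_i .$$
The sum $\sum_{i\in\mathcal A}b_i$ has mean $m$ and variance at most $J$. Given $\mathcal A$ and the errors outside $\mathcal A$, all $\zeta_i$ are fixed, while the signs $e_i$ with $i\in\mathcal A$ are independent and uniform. The last sum therefore has conditional mean zero and second moment at most $J$. Hence $EV=m/2$ and $\mathrm{var}(V)\le J/2$, so
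$$P(V<m/4)\le8J/m^2 .$$

*Step 2: exceptional nodes.* Call $i$ *bad* if $|Z_i^\circ|\le2\eta v_i$ or $|Z_i^\circ-\zeta_i|>2\eta v_i$. The first event has probability at most $4\sqrt2M\eta$, by the density bound quoted above. By symmetry and independence,
$$E(Z_i^\circ-\zeta_i)^2\le\tfrac23M\eta^3v_i^2,$$
so the second event has probability at most $M\eta/6$. Thus $P(i\text{ is bad})\le6M\eta$.

Whether $i$ is bad depends only on $(\xi_j)_{j\ne i}$, so it is independent of the event $\{i\in\mathcal A\}$. Let $V'$ be the total weight $\sum b_i$ of the bad nodes in $\mathcal A$. Then $EV'\le6M\eta m$, and $P(V'>m/8)\le48M\eta$.

*Step 3: the remaining nodes give jumps.* Suppose $i$ is counted in $V$ and is not bad. Then $\zeta_i$ and $Z_i^\circ$ have the same sign, opposite to that of $\varepsilon_i$. Moreover,
$$|\varepsilon_i|<\eta sv_i<s|Z_i^\circ|/2 .$$
Since $s|g_i|\le1$, the variable $Z_i=Z_i^\circ+g_i\varepsilon_i$ has the sign of $Z_i^\circ$ and satisfies $|Z_i|\ge|Z_i^\circ|/2$. Hence $T_i-\rho=\varepsilon_i/Z_i\in(-s,0)$.

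It follows that $S(s)\ge V-V'\ge m/8$, except on an event of probability at most $48M\eta+8J/m^2$. Inequality (A.2) completes the proof. ∎

*Completion of the proof.* At stage $k=0,1,\dots$, the interval length $\ell_k=(3/4)^k(\rho_+-\rho_-)$ is deterministic. Put
$$x_k=\ell_k\sqrt J,\qquad\theta_k=x_k^{-1/3},\qquad s_k=\ell_k/(4L^2).$$
Stage $k$ is executed when $x_k>1$. For such $k$, let $\mathcal E_k$ be the event that both of the following hold:

1. $|H_{\theta_k}(\rho)|\le L\theta_k^2J\ell_k$;
2. if $s_k$ is admissible, then $S(s_k)\ge4L\theta_kJ\ell_k$.

These events do not involve the random query points. Lemma 3, and Lemma 4 with $\eta=2048ML^5\theta_k$, give
$$P(\mathcal E_k^c)\le2x_k^{-2/3}+48\cdot2048\,M^2L^5x_k^{-1/3}+x_k^{-4/3}\le C'M^2L^5x_k^{-1/3},\tag{A.3}$$
where $C'$ is an absolute constant.

Suppose $\rho\in[l,l+\ell]$ at the start of stage $k$, and that $\mathcal E_k$ occurs. We drop the index $k$ and show that the next interval contains $\rho$. Recall that $r=l+\ell/2$.

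- If $\rho\le r$, Lemma 2 gives $H_\theta(r)\le H_\theta(\rho)+L\theta^2J\ell\le2L\theta^2J\ell$. The algorithm keeps $[l,l+3\ell/4]$, which contains $\rho$.
- If $r<\rho\le l+3\ell/4$, both possible intervals contain $\rho$.
- If $\rho>l+3\ell/4$, then $s$ is admissible, since $s\le\ell/4$ and $\ell<2$. Also $(\rho-s,\rho)\subset(r,\rho)$. Lemma 2 gives
$$H_\theta(r)\ge H_\theta(\rho)-L\theta^2J\ell+2\theta S(s)\ge6L\theta^2J\ell .$$
The algorithm keeps $[l+\ell/4,l+\ell]$, which contains $\rho$.

Now let $x\ge1$, the case $x<1$ being trivial. The intervals are nested. If $\mathcal E_k$ occurs for every $k$ with $x_k>x$, then $\rho$ and $\hat\rho$ lie in a common interval of length at most $x/\sqrt J$. The $x_k$ form a geometric sequence, so summing (A.3) over these $k$ proves (2.5).

For the last assertion, Khinchine's representation writes a variable with a symmetric unimodal density as $\sigma_i\xi_i$. Here $\xi_i$ is uniform on $[-1,1]$, and $\sigma_i>0$ is random and independent of $\xi_i$. When $\kappa=\infty$, we condition on $\sigma$ and apply (2.5). ∎

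### *A.5 Proof of Theorem 3*

The matrix $\widetilde W=(a_{ij}/\sqrt{n_in_j})$ is symmetric and similar to $W$, so its spectrum lies in $[-1,1]$. Put $\widetilde G(r)=\widetilde W(I-r\widetilde W)^{-1}$. Then
$$\widetilde G_{ij}=\sqrt{n_i/n_j}\,G_{ij},\qquad f_i=\sum_{j\ne i}\widetilde G_{ij}^2\le L^2,\qquad b_i^2=\sum_j\widetilde W_{ij}^2\le1,\qquad\|\widetilde G(r)\|_F^2\le L^2J .$$

For the lower bound, take $\sigma_i\propto n_i^{-1/2}$ in Appendix A.2. Then $B=\widetilde G(\rho_-)$ and $s_*\|B\|_F\le1/5$. The remainder of that proof applies unchanged.

For the upper bound we check the properties used in Appendix A.4. Property (P2) follows from the display. We have $|g_i(r)|\le L$ and $g_i(r)=r\sum_{j\ne i}\widetilde W_{ij}\widetilde G_{ji}(r)$. Hence $g_i(r)^2\le b_i^2f_i(r)\le f_i(r)$, which gives (P1).

Next, let $\lambda$ be distributed according to the spectral measure of $\widetilde W$ at the $i$th coordinate vector. Then $b_i^2=\mathrm{var}(\lambda)$ and $f_i=\mathrm{var}\{\lambda/(1-\rho\lambda)\}$. The map $\lambda\mapsto\lambda/(1-\rho\lambda)$ has derivative between $1/4$ and $L^2$ on $[-1,1]$. A variance is half the mean squared difference of two independent copies, so
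$$b_i/4\le\sqrt{f_i}\le L^2b_i .$$
In particular $f_i>0$, and so $v_i>0$.

Put $\tilde\sigma_i=\sqrt{n_i}\,\sigma_i$, and let $f_i^+$ be the sum of $\widetilde G_{ij}^2$ over those $j\ne i$ with $\tilde\sigma_j\ge\tilde\sigma_i$. Then
$$v_i^2/\sigma_i^2=\sum_{j\ne i}\widetilde G_{ij}^2\,\tilde\sigma_j^2/\tilde\sigma_i^2\ge f_i^+ .$$
By the symmetry of $\widetilde G$, $\sum_if_i^+\ge\frac12\sum_if_i\ge J/32$. For admissible $s$ we have $s(f_i^+)^{1/2}\le1$. Therefore
$$\sum_ib_iq_i(s)\ge s\sum_ib_i(f_i^+)^{1/2}\ge\frac s{L^2}\sum_if_i^+\ge\frac{sJ}{32L^2},$$
which is (P3). ∎

### *A.6 Proof of Theorem 4*

Write $\gamma=1/2+\delta$.

*Part (a).* Since $\Gamma\ge W$, it suffices to bound $Q=\sum_{i,j}w_{ij}^2\sigma_j^2/\sigma_i^2$ from below for each $\sigma\in\mathcal S_\kappa$.

Stationarity gives $\sum_{i,j}\pi_iw_{ij}\log(\sigma_j/\sigma_i)=0$. By the Jensen and Cauchy–Schwarz inequalities,
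$$1\le\sum_{i,j}\pi_iw_{ij}\frac{\sigma_j}{\sigma_i}\le\Big(\sum_in_i\pi_i^2\Big)^{1/2}Q^{1/2}.$$
Hence $Q\ge N^\gamma/(C_0D)$.

Now let $\kappa<\infty$. For each node $i$, fix a node $\varphi(i)$ that it follows and a node $\chi(i)$ that follows it. Both exist by irreducibility, and both maps are at most $D$-to-one. Let $I_0$ be a uniformly random node. For $t\ge0$, set $I_{t+1}=\varphi(I_t)$ and $I_{-t-1}=\chi(I_{-t})$.

We have $P(I_{\pm t}=i)\le D^t/N$, and every link has $w_{ij}\ge1/D$. Thus each of the ratios $\sigma_{I_{t+1}}^2/\sigma_{I_t}^2$ and $\sigma_{I_{-t}}^2/\sigma_{I_{-t-1}}^2$ has expectation at most $D^{t+2}Q/N$. Applying Jensen's inequality and summing over $0\le t<k$ gives
$$-2\log\kappa\le E\log\frac{\sigma_{I_k}^2}{\sigma_{I_{-k}}^2}\le k(k-1)\log D+2k\log\frac{D^2Q}N .$$
Take $k=\max\{1,\lceil(2\log_D\kappa)^{1/2}\rceil\}$. Then
$$\log\frac{D^2Q}N\ge-\frac{\log\kappa}k-\frac{(k-1)\log D}2\ge-\sqrt{2\log D\,\log\kappa},$$
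that is, $Q\ge\Phi/D^2$.

*Part (b).* Suppose first that $\kappa\ge D^2$, and let $N$ be large. Define
$$h=\min\Big\{\big\lfloor(2\log_D\kappa)^{1/2}\big\rfloor-1,\ \big\lfloor\tfrac12\log_DN\big\rfloor\Big\},\qquad p=\Big\lceil\max\{4Lh^2\log D,\ D^hN^{\gamma-1}\}\Big\rceil .$$
Then $h\ge1$ and $D^{h(h+1)/2}\le\kappa$.

*The network.* A *unit* consists of $2h$ layers of widths $1,D,\dots,D^h,D^{h-1},\dots,D$, followed by $p$ layers of width one. Its size $n$ satisfies $D^h\le n\le p+3D^h=O(\sqrt N)$. Arrange $u=\lfloor(N-3)/n\rfloor$ units around a ring, followed by $N-un\ge3$ extra layers of width one.

Nodes follow nodes of the next layer, according to three rules.

- If the next layer is wider, each node follows $D$ of its nodes, and these sets are disjoint.
- If the next layer is narrower, each node follows one of its nodes, each of which has $D$ followers.
- If both layers have width one, the first node follows the second.

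In addition, the first extra node also follows the third extra node.

Let $K$ be the total number of layers. All in-degrees and out-degrees are at most $D$. The network is strongly connected and has cycles of lengths $K$ and $K-1$, so it is aperiodic.

An invariant measure gives each node the reciprocal of the width of its layer, except that the second extra node gets $1/2$. Hence
$$\sum_i\pi_i^2\le K/(K-1/2)^2\le2/K .$$
For large $N$ we have $u\ge N/(2n)$, and so
$$K\ge up\ge\frac{Np}{2(p+3D^h)}\ge\frac{N^\gamma}8 .$$
The network therefore belongs to $\mathcal N_N$. In the other direction,
$$K\le ND^{-h}(2h+p)+n+3\le C(N^\gamma+Nh^2D^{-h}).$$
If $h$ equals the first term in its definition, then $Nh^2D^{-h}\le2D^2(\log_D\kappa)\Phi$. Otherwise $Nh^2D^{-h}=O(\sqrt N\log^2N)=O(N^\gamma)$. In both cases,
$$K\le C\{N^\gamma+(1+\log\kappa)\Phi\}.\tag{A.4}$$

*The scales.* Let $\sigma$ be constant on layers, and equal to one on the extra layers and on the first layer of each unit. On passing between two layers of unequal width, the wider of which has width $D^t$, multiply the scale by $D^{-t/2}$. The $2h$ such passages in a unit lower the scale to $D^{-h(h+1)/2}$.

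On each of the following $p$ passages, multiply the scale by $R=D^{h(h+1)/(2p)}$. This restores the value one, so $\sigma\in\mathcal S_\kappa$. The choice of $p$ gives $R\le e^{1/(4L)}\le1+1/(2L)$, and hence $1-\rho_-R\ge1/(2L)$.

Let $\Lambda=\mathrm{diag}(\sigma)$, and let $r_i$ be the $i$th row sum of $B_0=\Lambda^{-1}W\Lambda$. This is the multiplier used on leaving the layer of $i$. Thus $r_i\le R$, and the sum of $r_i^2$ over any one layer is at most $R^2$. The nonnegative matrix
$$\Lambda^{-1}\Gamma\Lambda=\sum_{k\ge0}\rho_-^kB_0^{k+1}$$
has $i$th row sum at most $r_i/(1-\rho_-R)\le2Lr_i$. Consequently,
$$J\le4L^2\sum_ir_i^2\le4L^2R^2K\le9L^2K .$$
Together with (A.4), this proves (b) for $\kappa\ge D^2$.

If $\kappa<D^2$, use the ring made of $N$ extra layers alone. It belongs to $\mathcal N_N$, since $\sum_i\pi_i^2\le2/N$. Equal scales give $J\le L^2N\le L^2D^2\Phi$. ∎
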